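# Excluded Minors, Circle Packing, and the Area of VLSI Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every $n$-node planar graph of maximum degree four has a grid layout, with crossings allowed, of area $O(n\log n)$. This improves the $O(n\log^2 n)$ bound of Leiserson and Valiant, matches Leighton's $\Omega(n\log n)$ lower bound, and answers a question of Bhatt and Leighton.

The same bound follows for graphs of maximum degree four that exclude any fixed minor. More generally, a graph of maximum degree four with crossing number $c$ has area $O((n+c)\log n)$. As a consequence, the worst-case area of the graphs of maximum degree four in an infinite minor-closed family is always $\Theta(n)$, $\Theta(n\log n)$, or $\Theta(n^2)$.

## 1 Introduction

In the VLSI layout problem [16] we are given a graph of maximum degree four. We must place its nodes on a square grid and route its edges along edge-disjoint grid paths, which may cross. The objective is to minimize the area used. This is an integral multicommodity flow problem in which the network is the grid and we may choose the positions of the sources and sinks.

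Cuts give bounds in both directions. The area is at least a constant times the square of the bisection width [16]. Conversely, one can cut the graph, lay out the two sides recursively, and open channels for the cut edges. In this way Leiserson [10] and Valiant [17] obtained area $O(n\log^2 n)$ for planar graphs. Leighton [8] showed that a planar graph, the tree of meshes, requires area $\Omega(n\log n)$. Bhatt and Leighton [3] asked for the true worst case. To our knowledge, these have remained the best published bounds.

Layout is one of the motivating applications of the approximate max-flow min-cut theorem of Leighton and Rao [9]. Klein, Plotkin, and Rao [6] showed that excluding a minor removes the logarithmic loss from that theorem. It is natural to ask whether excluding a minor also reduces the loss in the layout itself. Bounds on the sizes of cuts cannot suffice for this: the mesh of trees has recursive $O(\sqrt n)$-separators and still requires area $\Omega(n\log^2 n)$ [8].

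We show that the worst case for planar graphs is $\Theta(n\log n)$. By a theorem of Wood and Telle [18], the upper bound extends to graphs of maximum degree four that exclude a fixed minor. For arbitrary graphs of maximum degree four, it shows that $n$ plus the crossing number determines the area within a factor $O(\log n)$. The previous factor was $O(\log^2 n)$ [3, 8].

Our construction avoids rerouting all the wires at every level of the recursion. We draw the graph by circle packing and dissect the drawing by a randomly rotated and shifted hierarchy of rectangles. On average, the density of wires changes very little from one level to the next, and we pay only for the change. The two halves of a rectangle may also need different amounts of room. If their relative imbalance is $\varepsilon$, moving the dividing line costs an $\varepsilon$ fraction of a full rerouting. We bend the line instead, and show that the amortized cost is only an $\varepsilon^2$ fraction. These quadratic costs telescope.

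Several ingredients have precedents. Circle packing was used for separators by Miller, Teng, Thurston, and Vavasis [12], and randomly shifted dissections by Arora [1]. Averaging Fourier transforms over rotations is a standard device in discrepancy theory [2]. Bhatt and Leighton [3] rebalance decomposition trees, and our telescoping arguments are of the Bellman-function type familiar in harmonic analysis. Rivière and Ye [13] correct areas one scale at a time by deformations that fix the boundary of each cell. In general, areas cannot be corrected with bounded distortion [5, 11], and our construction restarts its deformation whenever the distortion grows too large.

## 2 Preliminaries

All input graphs are simple and have maximum degree at most four. A *layout* maps nodes to distinct points of the integer grid, and edges to edge-disjoint grid paths that pass through no other nodes. Two paths may meet only at a common endpoint or by crossing. The *area* is the number of grid points in the bounding rectangle. We assume that $n$ exceeds a sufficiently large constant, and we put
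$$L=100\log_2 n .$$

A drawing of a graph by points and polygonal curves, which may cross or overlap, is *thin* if every unit disk meets $O(1)$ nodes and edges.

**Lemma 2.1** A thin drawing in a square of side $S\ge1$ yields a layout in a square of side $O(S)$. The node positions are scaled by a constant and then moved by $O(1)$.

**Proof:** Overlay a grid of unit squares in general position, and replace each edge by a simple path of squares that it meets. Each square is used by $O(1)$ nodes and paths. Enlarge every square to a $q\times q$ block, and give the paths through each side of a block separate, widely spaced grid lines. Inside a block it remains to lay out a graph of bounded size with prescribed ports. This is possible when $q$ is a large constant. ∎

A *cell* is a rectangle whose sides are in the ratio $\sqrt2:1$. Its *median* joins the midpoints of its long sides and divides it into two cells, its *halves*.

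Fix a straight-line drawing of $G$. A *dissection* is a finite binary tree $\mathcal T$ of cells with the following properties. The root contains the drawing in its interior, the children of an internal cell are its halves, and each leaf contains at most one node. We also require general position: no node lies on the boundary of a cell, and no edge meets a corner.

A *piece* is a set of leaves of $\mathcal T$, identified with their union. Its *terminals* are the points where an edge passes between a leaf in the piece and a leaf outside it.

A *density* for the drawing is a bounded, compactly supported Borel function $f\ge0$ such that every line segment $s$ meets at most $24(1+\int_s f)$ edges. For a cell $Q$ with perimeter $|\partial Q|$ and area $|Q|$, define
$$\beta(Q)=1+\int_{\partial Q}f,\qquad \gamma(Q)=\frac{|\partial Q|}{|Q|}\int_Q f. \tag{1}$$
Thus $Q$ has at most $96\beta(Q)$ terminals.

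Consider nine averages of $f$: those over the halves $Q_1,Q_2$, and those over the seven segments that are sides of $Q_1$ or $Q_2$. Define
$$\delta(Q)=1+|\partial Q|\cdot(\text{largest average}-\text{smallest average}).$$
The averages over $Q$, $\partial Q$ and $\partial Q_i$ are convex combinations of these nine. Using the subscript $i$ for values at $Q_i$, we therefore have
$$\beta_i\le\frac{\beta}{\sqrt2}+\delta,\qquad |\beta-\gamma|\le\delta,\qquad \gamma_1+\gamma_2=\sqrt2\,\gamma,\qquad \Big|\gamma_i-\frac{\gamma}{\sqrt2}\Big|\le\delta. \tag{2}$$

## 3 Decomposition and the Area Bounds

Rerouting $\beta$ wires around a region of area $W$ takes area about $\beta\sqrt W$. The following decomposition reserves this much area at some of its pieces, and much less at the others.

**Definition 3.1** A *$K$-decomposition* of $G$ consists of a straight-line drawing, a density, a dissection, and a binary tree of pieces of depth at most $L$. The root piece is the root cell. Each internal piece $X$ is partitioned into its children $X_1,X_2$, and each leaf piece is empty or a leaf cell.

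Each nonempty piece has a *weight* $W\ge L/2$ and a *width* $\beta$ with $1\le\beta\le K\sqrt W$, and it has at most $K\beta$ terminals. Empty pieces have $W=\beta=0$. The *slack* of an internal piece is
$$\Lambda=W-W_1-W_2+2W/L .$$
Every internal piece satisfies $W_1,W_2\le0.9W$ and is of one of two kinds.

1. A *junction* satisfies $(\beta+\beta_1+\beta_2)\sqrt W\le K\Lambda$.
2. A *regular* piece is a cell whose children are its halves, with all three widths given by (1). It satisfies $W_1+W_2\le W$, $\;\beta_i^2\le 2W_i/L$, and
$$(\delta+\varepsilon^2\beta)\sqrt W\le K\Lambda,\qquad\text{where }\ \varepsilon=\frac{|W_1-W_2|}{W_1+W_2}.$$

The next lemma is proved in Section 5.

**Lemma 3.2** A graph with a $K$-decomposition of root weight $W$ has a thin drawing in a square of area $O(W)$, with nodes at pairwise distance $\Omega(\sqrt L)$. The constants depend only on $K$.

Theorem 4.3, proved in the next section, gives every planar graph a $10^6$-decomposition of root weight $O(n\log n)$. Together with Lemmas 3.2 and 2.1, it yields our main result.

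**Theorem 3.3** Every $n$-node planar graph of maximum degree four has a layout in a square of area $O(n\log n)$, with nodes at pairwise distance $\Omega(\sqrt{\log n})$.

**Theorem 3.4** Let $G$ have $n$ nodes, maximum degree four, and crossing number $c$. Then $G$ has a layout of area $O((n+c)\log n)$.

If $G$ excludes a fixed graph $H$ as a minor, it has a layout of area $O_H(n\log n)$. It then also has a one-to-one embedding in a square grid of $O_H(n)$ points with edge congestion $O_H(\sqrt{\log n})$.

**Proof:** Replace the crossings of an optimal drawing by nodes, subdividing edges if necessary to keep the graph simple. Take a thin drawing of this planar graph and erase the new nodes. Since $c=O(n^2)$, Lemma 2.1 gives the first claim.

Wood and Telle [18, Theorem 1.1] proved that $H$-minor-free graphs of bounded degree have crossing number $O_H(n)$. This gives the second claim.

For the last claim, divide the layout into square blocks of side $\Theta(\sqrt{\log n})$, small enough that each holds at most one node. Contract each block to a point. ∎

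The area bound is optimal for planar graphs by [8]. So is the congestion bound, since such an embedding with congestion $q$ gives a layout of area $O(q^2n)$. In terms of flows, any multicommodity flow that is feasible in $G$ with unit capacities can be carried by this grid with throughput $\Omega_H(1/\sqrt{\log n})$.

**Corollary 3.5** Let $\mathcal F$ be an infinite minor-closed family. The largest area required by an $n$-node member of $\mathcal F$ of maximum degree at most four is

- $\Theta(n)$ if $\mathcal F$ omits a planar graph;
- $\Theta(n\log n)$ if $\mathcal F$ contains all planar graphs but not all graphs;
- $\Theta(n^2)$ if $\mathcal F$ contains all graphs.

**Proof:** In the first case the treewidth is bounded [14]. There are then recursive edge separators of bounded size, which give linear area [10, 17]. The second case follows from Theorem 3.4 and [8]. In the third case, quadratic area always suffices, and expanders require it [16, 17]. ∎

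## 4 Proof of the main decomposition theorem

We first find a dissection in which the numbers $\delta(Q)$ are small. We then assign weights to its cells, and finally rebalance it. The point of the first lemma is that its sum ranges over all levels at once.

**Lemma 4.1** Every planar $G$ has a straight-line drawing, a density $f$, and a dissection $\mathcal T$ such that
$$\int f^2=O(n),\qquad \sum_{Q\in\mathcal T}\delta(Q)^2=O(n).$$

**Proof:** *The drawing.* Add edges linking the components of $G$ in a chain. In each face, with boundary walk $v_1,\dots,v_k$, insert a cycle $w_1,\dots,w_k$ and join $w_i$ to $v_i$ and $v_{i+1}$. Triangulate the new cycle by a zigzag. Then insert one more triangle into some face in the same manner, and make it the outer face. The result is a simple triangulation with $O(n)$ nodes and bounded degree. Its inner nodes induce a connected graph that contains $G$.

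By the circle packing theorem [7], the nodes can be represented by disks with disjoint interiors, so that adjacent nodes have tangent disks and each inner disk is surrounded by its neighbors. Keep only the inner disks $D_v$, with radii $r_v$. The ring lemma [15] states that when $k$ disks surround a unit disk in this way, their radii are bounded below by a positive function of $k$. Hence adjacent inner disks have radii within a constant factor.

Draw each node of $G$ at the center of its disk. The straight edge $uv$ then lies in $D_u\cup D_v$.

*The density.* Let $2D_v$ be the concentric disk of twice the radius, and put
$$f=\sum_{v}r_v^{-1}\mathbf 1_{2D_v}.$$
A disk of radius at most $|s|$ that meets a segment $s$ contributes at least $1/2$ to $\int_s f$. At most six larger disks meet $s$, since each contains a disk of radius $|s|$ lying within distance $2.5|s|$ of the midpoint of $s$. Each disk accounts for at most four edges of $G$, so $f$ is a density.

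We bound its norm by the duality argument of [4]. Let $M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$. For $g\ge0$ we have $\int_{2D_v}g\le9\int_{D_v}Mg$. The disks are disjoint, so
$$\int fg\le9\sqrt{\textstyle\sum_v\pi}\;\|Mg\|_2=O(\sqrt n)\,\|g\|_2 .$$
Taking $g=f$ gives $\int f^2=O(n)$.

*The dissection.* Let $\Delta$ be the diameter of the union of the disks. Tile the plane by a rectangular lattice of cells with short side $100\Delta$, rotated and translated uniformly at random. Repeated halving gives a lattice tiling at each level $j\ge0$. Let $p_j$ be the perimeter of its cells.

Choose two of the nine sets in the definition of $\delta$. Let $\nu_j$ be the difference of their uniform probability measures, for a cell of level $j$. For a fixed rotation, averaging over translations and applying Plancherel's theorem gives
$$\mathbb E\sum_{Q\text{ of level }j}p_j^2\,(\text{difference of the two averages in }Q)^2=C\int|\hat f(\xi)|^2\,|\hat\nu_j(\xi)|^2\,d\xi ,$$
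where $C$ is an absolute constant.

Since $\nu_j$ has total mass zero, $|\hat\nu_j(\xi)|=O(p_j|\xi|)$. The uniform measure on a segment of length $\ell$, at angle $\theta$ to $\xi$, has Fourier transform of modulus at most $\min\{1,\,2/(\ell|\xi||\cos\theta|)\}$. The same bound holds for a rectangle having this segment as a side. The mean square of the bound over $\theta$ is $O(1/(\ell|\xi|))$. Averaging over rotations therefore gives
$$\mathbb E\,|\hat\nu_j(\xi)|^2=O\big(\min\{(p_j|\xi|)^2,\ (p_j|\xi|)^{-1}\}\big).$$
The sum of these bounds over $j$ is $O(1)$, uniformly in $\xi$. Summing over the pairs of sets, we obtain $\mathbb E\sum_Q(\delta(Q)-1)^2=O(n)$, where $Q$ ranges over all cells of all levels.

With probability at least $1/2$ the drawing lies inside one cell of level zero, and general position holds almost surely. By Markov's inequality we can fix such an outcome with $\sum_Q(\delta(Q)-1)^2=O(n)$. Starting from that cell, halve every cell that contains at least two nodes of $G$. This defines $\mathcal T$, and it remains to show that $|\mathcal T|=O(n)$.

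*The number of cells.* Only $O(1)$ cells of $\mathcal T$ have diameter at least $\Delta/10$. Let $Q$ be an internal cell of diameter $d<\Delta/10$. Call a disk *close* to $Q$ if its radius is at most $d$ and its center is within $2d$ of $Q$. Since $Q$ contains two centers, some close disk has its center in $Q$. Since $7d<\Delta$, some disk is not close.

Follow a path of adjacent disks from the former until it first reaches a disk that is not close. If this disk has radius more than $d$, its predecessor has radius $\Omega(d)$. Otherwise its center is more than $2d$ from $Q$, and the radii of its predecessors sum to at least $d/2$. In either case $\sum r_v/d=\Omega(1)$, where the sum is over the disks close to $Q$.

A given disk is close to $O(1)$ cells of each diameter $d\ge r_v$, so its total contribution to these sums is $O(1)$. Hence $|\mathcal T|=O(n)$. ∎

Since $\gamma(Q)^2=O(\int_Qf^2)$, the sum of $\gamma(Q)^2$ over any family of disjoint cells is $O(n)$.

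We next assign each cell an amount of area $A(Q)$, working upward from the leaves. Put
$$h(\gamma,m)=\min\{L\gamma^2,\ \gamma\sqrt m\}.$$
For a leaf, let $A=L(\gamma^2+\delta^2)$. For an internal cell, let
$$m=A_1+A_2,\qquad \varepsilon=\frac{|A_1-A_2|}{m},\qquad a=L\delta^2+\varepsilon^2h(\gamma,m),\qquad A=m+a .$$
By (2), $\gamma_1^2+\gamma_2^2\ge\gamma^2$. Induction then gives
$$m\ge L\gamma^2,\qquad A\ge L(\gamma^2+\delta^2)\ge L,\qquad \beta^2\le2A/L. \tag{3}$$

**Lemma 4.2** The root satisfies $A=O(nL)$. Moreover, for every internal cell and every $0\le W\le4A$,
$$(\delta+\varepsilon^2\beta)\sqrt W\le3a+W/L. \tag{4}$$

**Proof:** For an internal cell write $h=h(\gamma,m)$ and $h_i=h(\gamma_i,A_i)$, and assume $A_1\le A_2$. We claim that
$$\varepsilon^2h/16\le h-h_1-h_2+8L\delta^2+A_1/L. \tag{5}$$

Suppose first that $\sqrt m\le L\gamma$, so that $h=\gamma\sqrt m$. We use (2) together with the inequalities
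$$\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon}\le2-\varepsilon^2/4,\qquad \sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\le\sqrt2\,\varepsilon .$$
They give
$$h_1+h_2\le\gamma_1\sqrt{A_1}+\gamma_2\sqrt{A_2}\le(1-\varepsilon^2/8)h+\delta\varepsilon\sqrt m .$$
The last term is at most $\varepsilon^2h/16+4\delta^2\sqrt m/\gamma\le\varepsilon^2h/16+4L\delta^2$, which proves (5) in this case.

Otherwise $h=L\gamma^2$. By (2), $\gamma_i^2\le0.6\gamma^2+6\delta^2$. Therefore
$$h_1+h_2\le\gamma_1\sqrt{A_1}+L\gamma_2^2\le\tfrac14L\gamma_1^2+A_1/L+L\gamma_2^2\le\tfrac34h+8L\delta^2+A_1/L,$$
and (5) follows again.

Let $A_*$ be the value at the root. Crudely, $A_*\le L\sum_Q(\gamma^2+\delta^2)=O(Ln^2)\le n^3$. A downward path enters the lighter child at most $\log_2A_*$ times, so $\sum_QA_1\le A_*\log_2A_*\le0.03LA_*$.

Now sum (5) over the internal cells. Since $h(\gamma,m)\le h(\gamma,A)$, the terms $h-h_1-h_2$ telescope to at most $L\gamma(\text{root})^2=O(Ln)$. Thus
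$$A_*=O(Ln)+\sum_Q\varepsilon^2h\le O(Ln)+0.48A_* ,$$
which proves the first assertion.

For (4), note that $\delta+\varepsilon^2\beta\le2\delta+\varepsilon^2\gamma$ and $2\delta\sqrt W\le2L\delta^2+W/(2L)$. If $h=L\gamma^2$, then $\varepsilon^2\gamma\sqrt W\le\varepsilon^2h/2+W/(2L)$. If $h=\gamma\sqrt m$, then $\gamma\le\sqrt m$ gives
$$\varepsilon^2\gamma\sqrt W\le2\varepsilon^2\gamma\sqrt{m+a}\le2\varepsilon^2h+a .$$
Both cases imply (4). ∎

**Theorem 4.3** Every planar graph of maximum degree four has a $10^6$-decomposition of root weight $O(n\log n)$.

**Proof:** Call an internal cell a *switch* if $\varepsilon>1/3$. Call every other cell an *atom*. For a switch $v$ put $g(v)=\beta(v)+\delta(v)$. By (2), $g(v)$ bounds $\beta$ at $v$ and at both of its halves. Using $h\ge\gamma^2$, $\varepsilon^2>1/9$ and (4), we have
$$g(v)^2\le18\,a(v),\qquad g(v)\sqrt W\le27\,a(v)+9W/L\quad\text{for }W\le4A(v). \tag{6}$$

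We build the tree of pieces from the top. A *plain* piece is a cell $Q$ with weight $A(Q)$ and width $\beta(Q)$. The root is plain. If a plain piece is an internal atom, its children are its halves, which are again plain. It is regular by (3) and (4), and $A_i\le\frac23A$. To split a switch we need more general pieces.

*Clusters.* A *cluster* is a subforest $F$ of $\mathcal T$ in which every edge joins a switch to one of its halves, no switch is isolated, and the atoms are disjoint. Its piece is the union of its atoms.

The *ends* of $F$, counted with multiplicity, are the top cell of each component and each half of a switch of $F$ that is not joined to that switch. The width $\beta(F)$ is the sum of $\beta$ over the ends. The atoms of a component cover exactly its top cell minus its other ends. Hence the piece has at most $96\beta(F)$ terminals.

Give each atom $R$ of $F$ the *load* $A(R)$. Give each edge of $F$ a load of $a(v)/4$ for each endpoint $v$ that is a switch. Let $w(F)$ be the sum of these loads. With $\mu=10^{-4}$, we maintain the following condition on the weight $W$ of a cluster:
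$$w(F)+\mu\beta(F)\sqrt W\le(1+1/L)W. \tag{7}$$

For a cell $Q$, let $F(Q)$ be the cluster obtained by descending from $Q$ through switches until atoms are reached. Then $w(F(Q))\le A(Q)$, and $Q$ is the only end. If $Q$ is a switch, then $w(F(Q))\le A(Q)-a(Q)/2$, so (6) gives (7) with $W=A(Q)$. We may therefore treat a plain switch as a cluster.

*Splitting a cluster.* A cluster without atoms becomes an empty leaf. Let $F$ be any other cluster. We split it so that the weights of its children are at most $0.9W$ and each child has at most two more ends than $F$. Since the root has weight at most $n^3$, it follows inductively that nonempty pieces have depth at most $L/5$ and that clusters have at most $L$ ends.

For each end $E$, add a load $\mu\beta(E)\sqrt W$ at the corresponding top cell or switch. By (7), the total load is at most $1.01W$. By (3) and (6), the cells of $F$ and their halves in $\mathcal T$ have $\beta\le9\sqrt W$. So each end, including any created below, carries load at most $W/1000$.

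In each case below we define a number $N$ that bounds the added width, and a number $\rho$ that measures the released load. Switches that become isolated are discarded, which only removes ends.

*Case 1: some atom $R$ has $A(R)\ge W/2$.* If $R$ is joined to a switch $v$, delete that edge. Note that $W\le2A(R)\le2A(v)$.

- If $R$ is internal, the first child is its half $R_1$, as a plain piece. The second child is $F$ with $R$ replaced by a new component $F(R_2)$.
- If $R$ is a leaf, the first child is $R$, with weight $A(R)/2$ and width $\beta(R)$. The second child is $F-R$.

The first child has weight at most $0.9W$. Apart from new ends, the second has load at most $1.01W-A(R)/3\le0.85W$. Put $N=2g(v)+\delta(R)$ and $\rho=a(v)/4+a(R)$. Here we omit the terms in $v$ if no edge was deleted, and the terms in $R$ if $R$ is a leaf.

*Case 2: there is no such atom, and every component has load at most $3W/4$.* Divide the components into two groups, possibly with one empty, each of load at most $0.76W$. Put $N=\rho=0$.

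*Case 3: otherwise.* Let $v$ be a lowest cell whose subtree in $F$ has load more than $3W/4$. It must be a switch. Some edge from $v$ to a half, together with the subtree below that edge, has load more than $W/4$. Delete this edge. The children are the subtree below it and the rest of $F$. Apart from new ends, each has load at most $0.76W$. Put $N=2g(v)$ and $\rho=a(v)/4$.

To apply (6) in this case we must check that $W\le4A(v)$. The atoms and edges in the subtree of $v$ have total load at most $A(v)$. Its ends are disjoint subcells of $v$, together with possibly $v$ itself. By (3), the squares of their widths sum to at most $4A(v)/L$. There are at most $L$ of them, so their widths sum to at most $2\sqrt{A(v)}$. Hence $3W/4<A(v)+2\mu\sqrt{WA(v)}$, which implies $W\le4A(v)$.

*The junction condition.* Give each child cluster $F_i$ the weight
$$W_i=w(F_i)+\mu\beta(F_i)\sqrt{0.9W}.$$
The load bounds above show that $W_i\le0.9W$, and therefore (7) holds for $F_i$. Resetting the weight and width of an empty child to zero only helps in what follows. In all three cases,
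$$W_1+W_2\le w(F)-\rho+0.95\,\mu(\beta(F)+N)\sqrt W,\qquad \beta_1,\beta_2\le\beta(F)+N .$$
By (4) and (6), $N\sqrt W\le220(\rho+W/L)$. Combining these with (7), we get
$$\Lambda\ge\rho+W/L+0.05\,\mu\beta(F)\sqrt W-\mu N\sqrt W\ge0.05\,\mu(\beta(F)+N)\sqrt W .$$
So the piece is a junction for $K=10^6$. The bounds $\beta\le K\sqrt W$ and $W\ge L/2$ follow from (3) and (7). Lemma 4.2 bounds the root weight. ∎

## 5 Proof of the drawing lemma

We give each piece a region, with its terminals on the boundary. A thin collar along the boundary is used to move the terminals, and the rest of the region is divided between the two children. We first describe the regions and the two ways of dividing them.

**Definition 5.1** A *plot* is a simple polygon whose boundary consists of four consecutive arcs, called its *sides*. Traversed counterclockwise, the segments of these sides point within angle $10^{-6}$ of east, north, west and south, respectively. The bounding rectangle must have aspect ratio at most $100$.

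A placement of terminals on the boundary is *$\beta$-spread* if every arc making up a $1/\beta$ fraction of the perimeter holds $O(1)$ of them.

The distance from each side of a plot to the corresponding side of its bounding rectangle is everywhere less than $10^{-3}$ times the shorter dimension. A *straight cut* is an axis-parallel cut across the longer dimension that leaves at least $1/20$ of the area on each side. It produces two plots of aspect ratio at most $97$.

To *shrink* a plot $P$ is to replace it by a smaller homothetic copy $P'$ about the center of its bounding rectangle. The region between $P$ and $P'$ is the *collar*.

**Lemma 5.2** Let $P'$ have area $S^2$, and let the collar have area $\Omega(\omega S)$, where $\omega,\beta\ge1$ are both $O(S)$. Suppose a set of terminals has $\beta$-spread placements on $\partial P$ and on $\partial P'$. Suppose also that, under the homothety, the two positions of each terminal differ by an $O(\omega/\beta)$ fraction of the perimeter.

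Then the two positions of each terminal can be joined inside the collar, with $O(1)$ curves meeting any unit disk. Moreover, $P'$ is at distance $\Omega(1)$ from $\partial P$.

**Proof:** The plot $P'$ has diameter $O(S)$ and is star-shaped with respect to a central disk of radius $\Omega(S)$. Radial coordinates therefore identify an inner part of the collar, with bounded distortion, with a cylinder of circumference $S$ and height $\Omega(\omega)$.

Each terminal must travel along an arc of length $O(\omega S/\beta)$. Since the placements are spread, this arc comes within distance one of only $O(\omega)$ others. Greedily assign the arcs to $O(\omega)$ equally spaced circular tracks, so that arcs on the same track are at least one apart. Route each terminal radially to its track, along the track, and radially again. A unit disk meets $O(1)$ track arcs and $O(1)$ radial segments. ∎

With $\omega=\beta$ the lemma permits any rearrangement. To use it with $\omega=\delta$, we need regions that follow the geometry of the cells.

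Give a cell affine coordinates $(x,y)\in[-1,1]^2$, with $x$ running along its long sides. A *frame* for the cell is a map
$$\phi(x,y)=o+xU+yV+xyT+\tfrac12(1-|x|)(1+y)B,$$
together with a reference basis $U_0,V_0$ of perpendicular axis-parallel vectors whose lengths are within a factor $97$ of each other. In this basis we write
$$U=(1+u_1,\,u_2),\qquad V=(v_1/2,\ 1+v_2-b/4),\qquad T=(k_1,k_2),\qquad B=(0,b).$$
The *strain* of the frame is
$$\Phi=u_1^2+u_2^2+v_1^2+v_2^2+24k_1^2+20k_2^2+2b^2 .$$
Shrinking also scales the basis, so it preserves the strain. When the strain is small, the image of the boundary of the cell is a nearly rectangular quadrilateral with one side bent at its midpoint. It is then a plot.

The next lemma says that area can be moved from one half to the other at only a quadratic cost in average strain.

**Lemma 5.3** There are absolute constants $\Phi_0,t_0\in(0,1/2)$ such that every frame of strain at most $3\Phi_0$ is a plot, and the following holds. If $\Phi\le\Phi_0$ and $|t|\le t_0$, then the frame can be divided into frames for the two halves, with areas in the ratio $(1+t):(1-t)$. These frames agree with $\phi$ on the boundary of the cell and with each other on the median. Their strains $\Phi_\pm\le3\Phi_0$ are continuous in $t$ and satisfy
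$$\tfrac12(\Phi_++\Phi_-)+(\Phi_+-\Phi_-)^2\le\Phi+O(t^2). \tag{8}$$

**Proof:** On the half where $x$ has sign $\sigma$, use the coordinates $x'=y$, $y'=1-2|x|$ and the basis $U_0'=V_0$, $V_0'=-\sigma U_0/2$. We only start frames with $1\le|U_0|/|V_0|\le97$. Under repeated division this ratio alternates between its initial value $r$ and $2/r$, so the bases remain admissible.

Bend the median by adding $\frac12(1-|x'|)(1+y')C$ to $\phi$, where $C=cU_0$. This term vanishes on the boundary of the original cell. Substitution shows that each half is a frame, with
$$U'=V+\tfrac\sigma2T+\tfrac14B,\qquad V'=-\tfrac\sigma2U+\tfrac14B,\qquad T'=-\tfrac\sigma2T+\tfrac14B,\qquad B'=C .$$
A vector with coordinates $(z_1,z_2)$ in the old basis has coordinates $(z_2,-2\sigma z_1)$ in the new one. Hence
$$u_1'=v_2+\tfrac\sigma2k_2,\qquad u_2'=-\sigma v_1-k_1,\qquad v_1'=-\sigma u_2+\tfrac12b,\qquad v_2'=u_1-\tfrac\sigma2c,$$
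$$k_1'=-\tfrac\sigma2k_2+\tfrac14b,\qquad k_2'=k_1,\qquad b'=-2\sigma c .$$
It follows that
$$\tfrac12(\Phi_++\Phi_-)=\Phi-3k_1^2-\tfrac{55}4k_2^2-\tfrac14b^2+\tfrac{33}4c^2, \tag{9}$$
$$\Phi_+-\Phi_-=2v_2k_2+4v_1k_1-2u_2b-2u_1c-12k_2b. \tag{10}$$

Let $\wedge$ denote the determinant in the old basis. In these units the frame has area $J=4U\wedge V+(U+T)\wedge B$. The same formula, with the orientation taken into account, gives the areas of the halves as
$$J/2+\sigma\big[V\wedge B+U\wedge T+(V+B/2)\wedge C\big].$$
We therefore obtain the required ratio by taking
$$c=\frac{(1+u_1)k_2-u_2k_1+v_1b/2-tJ/2}{1+v_2+b/4}.$$

Put $k^2=k_1^2+k_2^2+b^2$. Then $(c-k_2)^2=O(t^2+\Phi k^2)$. Since $c^2\le\frac32k_2^2+3(c-k_2)^2$, equation (9) gives
$$\tfrac12(\Phi_++\Phi_-)\le\Phi-k^2/4+O(t^2+\Phi k^2).$$
Equation (10) gives $(\Phi_+-\Phi_-)^2=O(t^2+\Phi k^2)$. For small $\Phi_0$, the terms $\Phi k^2$ are absorbed by $-k^2/4$, which proves (8). Finally, choose $t_0$ so small that (8) implies $\Phi_\pm\le3\Phi_0$. ∎

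Here and below, frames are understood to have reference bases that arise as in this proof.

The terminals of a cell have a *standard placement* in any frame. On each side $s$ of the cell, consider the measure with density $f+1/|s|$. Slide each terminal to the point that divides the length of $s$ in the same proportion as the terminal divides this measure. Then apply $\phi$. The standard placements of the two halves agree on the median.

**Lemma 5.4** In the setting of Lemma 5.3, consider the standard placement of a cell $Q$, and the placement of its terminals given by the standard placements of its halves. Both are $\beta(Q)$-spread. The two positions of each terminal differ by an $O(\delta(Q)/\beta(Q))$ fraction of the perimeter.

**Proof:** Let $s\subseteq\partial Q$ be a side of $Q$ or of a half. Its measure is $1+\int_sf\le\beta$. By the definition of a density, an $\eta$ fraction of $s$ receives $O(1+\eta\beta)$ terminals. So both placements are spread.

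They coincide on the short sides of $Q$. Let $s$ be a long side and $s_1$ one of its halves, and put $I=\int_sf$ and $I_1=\int_{s_1}f$. The definition of $\delta$ gives $|I-2I_1|\le\delta$ and $\beta\le4I+\delta$.

Let $\theta,\theta'\in[0,1]$ be the two relative positions along $s$ of a terminal of $s_1$, measured from the corner of $Q$ in $s_1$. Both $(I+1)\theta$ and $(2I_1+2)\theta'$ are within one of the integral of $f$ from that corner to the terminal. Hence $(I+1)|\theta-\theta'|=O(\delta)$, and so $\beta|\theta-\theta'|=O(\delta)$. ∎

We now prove Lemma 3.2. Regard every regular piece with $\varepsilon>t_0/2$ as a junction. By (2), this only multiplies $K$ by a constant. We may assume that $L^{-1/2}\le t_0/2$.

A *site* for a nonempty piece is a plot with a $\beta$-spread placement of its terminals. There are two kinds of site, and each has a *potential* $\Psi$.

- In a *loose* site some sides are marked, and each unmarked side is an axis-parallel segment. Let $\tau$ be the total length of the marked sides divided by the square root of the area. Either $\tau=0$ or $1/11\le\tau\le21$. Put $\Psi=1+\tau$.
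- A *tight* site is a frame of strain at most $3\Phi_0$, with the standard placement. Put $\Psi=22\,\Phi/\Phi_0$.

Let $\kappa>0$ be a sufficiently small constant, depending on $K$, and define
$$Z=W+\kappa\beta\sqrt W\,\Psi,\qquad \lambda_d=(1+2/L)^{L-d}.$$
Since $\Psi\le66$ and $\beta\le K\sqrt W$, we have $W\le Z\le1.01W$. Also $1\le\lambda_d\le e^2$. A site for a piece at depth $d$ is *adequate* if its area is at least $\lambda_dZ$.

Start with an unmarked square of area $\lambda_0Z=O(W)$ for the root, which has no terminals. We show how to pass from an adequate site for a piece to adequate sites for its nonempty children.

Each splitting step chooses $\omega=\beta$ or $\omega=\delta$, so that $1\le\omega\le2K\sqrt W$. It then shrinks the site to a plot $P'$ of area $\lambda_{d+1}Y$, where
$$Y=Z+2W/L-\kappa\omega\sqrt W/100\ \ge\ 0.99W .$$
The collar has area at least $\kappa\omega\sqrt W/100$, as Lemma 5.2 requires.

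When $P'$ is divided by a straight cut, we take $\omega=\beta$. We space the terminals shared by the children equally along the cut. We space the other terminals of each child equally along its part of $\partial P'$. All these placements are spread, with constants that do not depend on earlier steps. Lemma 5.2 connects the new positions on $\partial P'$ to the old ones.

*Junctions.* Use a straight cut and mark all sides of both children. Each child then has $Z_i\le\bar Z_i$, where
$$\bar Z_i=W_i+22\kappa\beta_i\sqrt{W_i}\le0.91W .$$
For small $\kappa$, the junction condition gives $\bar Z_1+\bar Z_2\le Y$. Since also $Y\ge0.99W$, some straight cut gives each child at least a $\bar Z_i/Y$ fraction of $P'$. Both children are then adequate.

*Changing the kind of site.* Before splitting a regular piece, we make one of two changes if it applies.

- If the site is tight and $\Phi>\Phi_0$, declare it loose and mark all its sides. This does not increase $\Psi$.
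- If the site is loose and has no marked side, it is a rectangle of aspect ratio at most $97$. Shrink it to area $\lambda_dW$, and regard the result as a frame of strain zero, with $U_0$ along its longer side. The collar has area at least $\kappa\beta\sqrt W$, so Lemma 5.2 moves the terminals to the standard placement. The new tight site is adequate.

*Regular pieces.* The site is now either loose with $\tau\ge1/11$, or tight with $\Phi\le\Phi_0$. We divide $P'$ in the area ratio $(1+t):(1-t)$, where $|t|\le t_0$.

In the loose case we use a straight cut. The children inherit the marks, and the new side is unmarked. In the tight case we use Lemma 5.3, and both children are tight. Lemmas 5.4 and 5.2 then allow us to take $\omega=\delta$.

In both cases $Z_1$ and $Z_2$ depend continuously on $t$. Since $\beta_i^2\le2W_i/L$, we have $W_i\le Z_i\le(1+L^{-1/2})W_i$. So $(Z_1-Z_2)/(Z_1+Z_2)$ has absolute value at most $\varepsilon+L^{-1/2}\le t_0$. By the intermediate value theorem, we can choose $t$ equal to this ratio. The areas of the children are then proportional to $Z_1$ and $Z_2$, and
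$$t^2\le2\varepsilon^2+2/L .$$

The children are adequate provided $Z_1+Z_2\le Y$. This is the inequality $\kappa E\le\Lambda$, where
$$E=\beta_1\sqrt{W_1}\,\Psi_1+\beta_2\sqrt{W_2}\,\Psi_2-\beta\sqrt W\,\Psi+\omega\sqrt W/100 .$$
A regular piece has $\Lambda\ge2W/L$ and $K\Lambda\ge(\delta+\varepsilon^2\beta)\sqrt W$. It therefore suffices to prove, with a constant independent of $\kappa$, that
$$E\le O\big((\delta+\varepsilon^2\beta)\sqrt W+W/L\big). \tag{11}$$

In the loose case, let $q_i=Z_i/(Z_1+Z_2)$ be the area fractions. The marked length is divided between the children, so $\tau_1\sqrt{q_1}+\tau_2\sqrt{q_2}=\tau$. Also $W_i\le1.1\,q_iW$ and $\sqrt{W_1}+\sqrt{W_2}\le\sqrt{2W}$. By (2),
$$\sum_i\beta_i\sqrt{W_i}\,(1+\tau_i)\le\Big(\frac\beta{\sqrt2}+\delta\Big)\big(\sqrt2+\sqrt{1.1}\,\tau\big)\sqrt W\le\beta\sqrt W\big(1+\tfrac34\tau\big)+O(\delta\sqrt W).$$
Since $\omega=\beta$ and $\tau/4>1/100$, this proves (11).

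In the tight case, $\sqrt{W_i}\le(1\pm\varepsilon/2)\sqrt{W/2}$, with opposite signs for the two children. By (2) and (8),
$$\begin{aligned}\sum_i\beta_i\sqrt{W_i}\,\Phi_i&\le\beta\sqrt W\Big(\frac{\Phi_1+\Phi_2}2+\frac\varepsilon4\,|\Phi_1-\Phi_2|\Big)+O(\delta\sqrt W)\\&\le\beta\sqrt W\,\big(\Phi+O(t^2+\varepsilon^2)\big)+O(\delta\sqrt W).\end{aligned}$$
Now (11) follows from $\omega=\delta$, the bound on $t^2$, and $\beta\le K\sqrt W$.

*Leaves.* A leaf cell contains segments joining pairs of terminals, and possibly one node joined to at most four terminals. Shrink its site to area $W/2$. Space the terminals equally on the inner boundary, with paired terminals consecutive, and apply Lemma 5.2 with $\omega=\beta$. Join each pair along that boundary. Put the node at the center and join it radially to its terminals.

The curves constructed in the leaves and collars concatenate to form the edges of $G$. The leaf sites have disjoint interiors and $W\ge L/2$, so the nodes are at pairwise distance $\Omega(\sqrt L)$.

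It remains to check that the drawing is thin. By Lemma 5.2, all collars have width at least some constant $\eta>0$. Consider an open disk of diameter less than $\eta$. If no site contains it, it meets at most the outermost collar. Otherwise, take the innermost site that contains it. If this is a leaf site, the disk meets $O(1)$ curves by construction. If it is not, the disk meets only the collar of this site and the collars of the at most two sites immediately inside it. Each of these collars contributes $O(1)$ curves. A unit disk is covered by $O(1)$ such disks, so the drawing is thin. This completes the proof of Lemma 3.2. ∎
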